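\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\tx}{\tilde{\boldsymbol{x}}}
\newcommand{\hx}{\hat{\boldsymbol{x}}}
\newcommand{\xo}{\boldsymbol{x}_{\mathrm{out}}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}

\begin{document}

\title{A Short Convergence Proof for Stochastic Ordinal Embedding with Variance Reduction and Adaptive Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma et al.\ proposed \textit{SVRG-SBB}, a variance reduced method with a stabilized Barzilai-Borwein step size, for non-convex ordinal embedding. Their main result is an $O(1/T)$ rate of convergence to a stationary point, stated in an abstract form and in an explicit form. Its proof uses a Lyapunov function with recursively defined coefficients and a parameter that must be tuned. We replace this construction by one triangle inequality for the root-mean-square distance to the snapshot. This proves the abstract form with the same constant, and the explicit form with the constant $4$ improved to $2$ wherever the original argument is valid. The mini-batch condition printed with the explicit form loses a factor of the epoch length, and a quadratic example in two variables shows that the printed statement is false. We obtain a corrected condition, whose order is sharp by the same example.
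\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{rdinal} embedding places objects in a Euclidean space so that their distances respect a list of comparisons of the form ``$i$ is closer to $j$ than $l$ is to $k$''. When the coordinates are the unknowns, this is a large non-convex finite-sum problem. Ma et al.\ \cite{Ma18,Ma19} solve it by the stochastic variance reduced gradient (\textit{SVRG}) method \cite{JZ13}. Their step size is a stabilized form (\textit{SBB}) of the Barzilai-Borwein rule \cite{BB88}, which Tan et al.\ \cite{Tan16} had combined with \textit{SVRG} for strongly convex problems. The main result of \cite{Ma19} is an $O(1/T)$ bound on the expected squared gradient after $T$ iterations. Theorem~1 there gives it under an abstract hypothesis, and Theorem~2 under an explicit bound on the mini-batch size.

Let $L$ be the smoothness constant, $h$ the step, $m$ the epoch length and $b$ the mini-batch size. An analysis that covers this result must allow $(Lh)^3m^2/b$ to be of constant order. The proof in \cite{Ma19} follows Reddi et al.\ \cite{Reddi16}. It adds a weighted squared distance to the objective, defines the weights by a backward recursion with a free parameter, solves the recursion, and then tunes the parameter. Allen-Zhu and Hazan \cite{AH16} reach the same range through sub-epochs, a mirror descent inequality and a modified snapshot. Lei et al.\ \cite{Lei17} and Li and Richt\'arik \cite{LR20} reach it for algorithms whose epochs have random length. The simplest earlier analysis we know for a fixed epoch length is that of Li and Li \cite{LL18,LL22}. It has no Lyapunov function, but it requires $(Lh)^2m^2/b=O(1)$. For the largest \textit{SBB} step $h=b/(m\epsilon)$, this confines the stabilization parameter to $\epsilon\gtrsim L\sqrt b$, however long the epoch is. It therefore does not give the result of \cite{Ma19}, in which $\epsilon$ may be small.

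Our contributions are the following.
\begin{itemize}
\item We prove the $O(1/T)$ rate under the single condition $Lh+(Lh)^3m(m-1)/b\le1$. The proof has no Lyapunov function, no auxiliary weights and no free parameter, and it leaves the algorithm unchanged. All of it is in Appendices A--C.
\item We show that this condition follows from the hypothesis of \cite[Theorem 1]{Ma19}, and also from the two inequalities on which the proof of \cite[Theorem 2]{Ma19} rests. We recover the first bound and improve the second by a factor of two.
\item We do not prove \cite[Theorem 2]{Ma19} under its printed mini-batch condition, because that statement is false. For fixed $L/\epsilon$ it allows $b$ of order $m$. We show that the correct order is $\sqrt m$.
\end{itemize}

The descent inequality and the variance bound that we use are standard \cite{Reddi16,AH16}. The plan of bounding the total variance of an epoch appears in \cite{AH16}. Unrolling a recursion for the distance to the start of a round is familiar from the drift lemmas of federated optimization \cite{Scaffold,Mime}. What we add is the recursion \eqref{eq:key} below, in which the noise of \textit{SVRG} is only a multiplicative factor, and the observation that it covers the whole range of the Lyapunov argument.

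\medskip\noindent\textbf{Organization}\medskip

\noindent Sections 2 and 3 recall the problem and the algorithm. Section 4 states the convergence results and compares them with those of \cite{Ma19}. Section 5 gives the quadratic example, and Section 6 concludes. The proofs are in the appendix.

\section{Ordinal Embedding as a Finite Sum}

We write $\|\cdot\|$ for the Euclidean norm and $[n]$ for $\{1,\dots,n\}$. Stack the coordinates of all objects into a vector $\x\in\mathbb{R}^p$, and let $f_i(\x)$ be the loss on the $i$th of $n$ comparisons. The embedding problem becomes
\begin{equation}\label{eq:problem}
\min_{\x\in\mathbb{R}^p}\ f(\x)=\frac1n\sum_{i=1}^n f_i(\x).
\end{equation}
As in \cite[Section 4]{Ma19}, the form of the loss plays no role. We assume throughout that $f^*=\inf f$ is finite and that each $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz. In particular,
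\begin{equation}\label{eq:smooth}
f(\x+\bv)\le f(\x)+\langle\nabla f(\x),\bv\rangle+\frac L2\|\bv\|^2
\qquad\text{for all }\x,\bv\in\mathbb{R}^p.
\end{equation}

\section{The SVRG-SBB Algorithm}

Algorithm \ref{alg} is the method of \cite{Ma19}. One pass of its outer loop is an \emph{epoch}, and $\tx^s$ is the \emph{snapshot} of epoch $s$. We write
\[
T=mS,\qquad \Delta=f(\tx^0)-f^*,\qquad \eta_{\min}=\min_{0\le s<S}\eta_s,\qquad \kappa=L/\epsilon .
\]

\begin{algorithm}[h]
\caption{SVRG-SBB for \eqref{eq:problem}}\label{alg}
\begin{algorithmic}
\REQUIRE $\epsilon>0$, epoch length $m$, mini-batch size $b$, number of epochs $S$, first step size $\eta_0>0$, starting point $\tx^0$
\FOR{$s=0$ to $S-1$}
\IF{$s>0$}
\STATE $\bv=\tx^s-\tx^{s-1}$, \quad
$\displaystyle\eta_s=\frac1m\cdot\frac{\|\bv\|^2}{|\langle\bv,\nabla f(\tx^s)-\nabla f(\tx^{s-1})\rangle|+\epsilon\|\bv\|^2}$ \quad (if $\bv=\boldsymbol 0$, keep $\eta_s=\eta_{s-1}$)
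\ENDIF
\STATE $\x^{s+1}_0=\tx^s$
\FOR{$t=0$ to $m-1$}
\STATE draw a list $\mathcal I_t$ of $b$ independent uniform indices from $[n]$
\STATE $\bu^{s+1}_t=\frac1b\sum_{i\in\mathcal I_t}\big(\nabla f_i(\x^{s+1}_t)-\nabla f_i(\tx^s)\big)+\nabla f(\tx^s)$
\STATE $\x^{s+1}_{t+1}=\x^{s+1}_t-b\eta_s\bu^{s+1}_t$
\ENDFOR
\STATE $\tx^{s+1}=\x^{s+1}_m$
\ENDFOR
\ENSURE $\xo=\x^s_t$, with $(s,t)$ uniform on $[S]\times[m]$ and independent of the run
\end{algorithmic}
\end{algorithm}

By smoothness, each of the two bounds
\begin{equation}\label{eq:range}
\frac1{m(L+\epsilon)}\le\eta_s\le\frac1{m\epsilon}
\end{equation}
holds for every $s$ once it holds for $s=0$. Some upper bound on the input $\eta_0$ is plainly needed, and the proof in \cite{Ma19} uses the one in \eqref{eq:range}.

The step sizes depend on the samples, so $\eta_{\min}$ is a random variable. In \cite{Ma19} such quantities are treated as constants and taken outside expectations. We keep them inside. A bound $\E[w\|\nabla f(\xo)\|^2]\le\Delta/T$ takes the form $\E\|\nabla f(\xo)\|^2\le\Delta/(Tw)$ used there whenever $w$ is deterministic or is replaced by a positive deterministic lower bound. All expectations are finite, since a run has finitely many outcomes.

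\section{Convergence Analysis of SVRG-SBB}

We first treat smooth objectives, and then objectives that also have the Polyak-\L{}ojasiewicz (PL) property.

\subsection{Sublinear Convergence under Smoothness}

The analysis depends on the step $h$ through
\[
\theta(h)=Lh+\frac{m(m-1)}{b}(Lh)^3 .
\]
The key lemma concerns a single epoch.

\begin{lemma}\label{lem}
Let $\x_0,\dots,\x_m$ be the iterates of one epoch with a fixed snapshot $\x_0$ and a fixed step $h=b\eta>0$. If $\theta(h)\le1$, then
\[
h\Big(1-\frac{\theta(h)}2\Big)\sum_{t=0}^{m-1}\E\|\nabla f(\x_t)\|^2\le f(\x_0)-\E f(\x_m).
\]
\end{lemma}

The proof is in Appendix A. Its main step is that the root mean squares $d_t$ of $\|\x_t-\x_0\|$ and $g_t$ of $\|\nabla f(\x_t)\|$ satisfy
\begin{equation}\label{eq:key}
d_{t+1}\le\sqrt{1+q}\,\big(d_t+hg_t\big),\qquad q=\frac{L^2h^2}{b}.
\end{equation}
Exact gradient descent satisfies the same inequality with $q=0$. When $\theta(h)\le1$, the extra factors accumulate to less than $\sqrt2$ at every point where a gradient is sampled.

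Summing Lemma \ref{lem} over the epochs gives the rate. The proof is in Appendix B.

\begin{theorem}\label{thm:general}
Run Algorithm \ref{alg} with the \textit{SBB} step sizes, or with any positive step sizes such that $\eta_s$ is determined by the samples drawn before epoch $s$. Suppose that $\theta(b\eta_s)\le1$ for all $s$ on every run, and let $w=\min_s b\eta_s\big(1-\theta(b\eta_s)/2\big)$. Then
\[
\E\big[w\|\nabla f(\xo)\|^2\big]\le\frac{\Delta}{T}.
\]
In particular, since $w\ge b\eta_{\min}/2$,
\begin{equation}\label{eq:rate}
\E\big[\eta_{\min}\|\nabla f(\xo)\|^2\big]\le\frac{2\Delta}{Tb}.
\end{equation}
\end{theorem}

For the \textit{SBB} rule, the hypothesis is checked in one line (Appendix C).

\begin{theorem}\label{thm:sbb}
Let $\epsilon>0$ and $\eta_0\le1/(m\epsilon)$. If
\begin{equation}\label{eq:cond}
\kappa b+\kappa^3b^2\le m,
\end{equation}
then Algorithm \ref{alg} satisfies \eqref{eq:rate}. If also $\eta_0\ge1/(m(L+\epsilon))$, then
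\[
\E\|\nabla f(\xo)\|^2\le\frac{2m(L+\epsilon)\Delta}{Tb}.
\]
\end{theorem}

\noindent\textbf{The abstract form in \cite{Ma19}.}
The next statement is \cite[Theorem 1]{Ma19}, which is modeled on \cite[Theorem 2]{Reddi16}. Its sequences are not used in the proofs of Theorems \ref{thm:general} and \ref{thm:sbb}. Appendix D shows that no choice of the parameters $\beta_s$ gives a wider range or a better constant than Theorem \ref{thm:general}.

\begin{corollary}\label{cor}
Given $\beta_s>0$, let $\rho_s=1+b\eta_s\beta_s+2b\eta_s^2L^2$ and $c_{m,s}=0$, and for $0\le t<m$ let
\[
c_{t,s}=\rho_sc_{t+1,s}+b\eta_s^2L^3,\qquad
\Gamma_{t,s}=b\eta_s\big[1-c_{t+1,s}/\beta_s-b\eta_s(L+2c_{t+1,s})\big].
\]
If $\gamma_S=\min_{t,s}\Gamma_{t,s}$ is positive on every run, then $\E[\gamma_S\|\nabla f(\xo)\|^2]\le\Delta/T$.
\end{corollary}

\noindent\textbf{The explicit form in \cite{Ma19}.}
Theorem 2 of \cite{Ma19} asserts that
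\begin{equation}\label{eq:printed}
b<\min\left\{\frac{m}{\kappa^2\big(1+\sqrt{1+4/\kappa}\big)},\ \frac{m}{2\kappa\big(1+\sqrt{1+4\kappa}\big)}\right\}
\quad\Longrightarrow\quad
\E\|\nabla f(\xo)\|^2\le\frac{4\Delta}{Tb\eta_{\min}}.
\end{equation}
Its proof \cite[Appendix C]{Ma19} takes $\beta_s=4mb\eta_s^2L^3$ and rests on the two inequalities
\begin{equation}\label{eq:inter}
4mb^2\eta_s^3L^3+2b\eta_s^2L^2\le\frac1m,\qquad 4mb^2\eta_s^3L^3+b\eta_sL<\frac12 .
\end{equation}
With $h=b\eta_s$, the first gives $(Lh)^3m^2/b\le1/4$ and the second gives $Lh<1/2$. Hence $\theta(h)<3/4$. So Theorem~\ref{thm:general} applies whenever \eqref{eq:inter} holds, and it gives the constant $2$ in place of $4$.

However, the condition in \eqref{eq:printed} does not imply \eqref{eq:inter}. At $\eta_s=1/(m\epsilon)$ the term $4mb^2\eta_s^3L^3$ equals $4\kappa^3(b/m)^2$. In verifying the first inequality, part (b) of that proof bounds this term by $\frac1m\cdot4\kappa^3(b/m)^2$. Restoring the lost factor gives a requirement of the order of \eqref{eq:cond}. Section 5 shows that \eqref{eq:printed} itself is false.

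The conference version \cite[Theorem 1]{Ma18}, where $b=1$, assumes $m>\kappa^2+2\kappa^3$. This does imply \eqref{eq:cond}, because $\kappa+\kappa^3<1$ for $\kappa\le2/3$ and $\kappa\le\kappa^2+\kappa^3$ for $\kappa\ge2/3$.

\subsection{Linear Convergence under the PL Property}

The restart argument of \cite{Reddi16,AH16}, also used in \cite[Theorem 3]{Ma19}, carries over unchanged (Appendix E). Let $\hx^0=\tx^0$, and let $\hx^k$ be the output of Algorithm \ref{alg} started at $\hx^{k-1}$.

\begin{theorem}\label{thm:pl}
Suppose that $f$ satisfies the PL inequality \cite{Polyak63} $\|\nabla f(\x)\|^2\ge2\lambda(f(\x)-f^*)$ for all $\x$, with $\lambda>0$. Suppose that every call satisfies the hypothesis of Theorem \ref{thm:general}, and that all step sizes are at least a constant $\underline\eta>0$. Then, with $r=1/(\lambda Tb\underline\eta)$,
\[
\E\|\nabla f(\hx^k)\|^2\le r^k\|\nabla f(\hx^0)\|^2,\qquad \E f(\hx^k)-f^*\le r^k\Delta .
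\]
\end{theorem}

Under \eqref{eq:range} and \eqref{eq:cond} we may take $r=(L+\epsilon)/(\lambda bS)$, which is less than $1$ once $S$ is large enough.

\section{A Quadratic Example}

The cubic term in $\theta$ cannot be avoided, even when $f$ is strongly convex. In the example below, progress along a flat direction $y$ feeds noise into a steep direction $z$, where it produces large gradients. The proof is in Appendix F.

\begin{proposition}\label{prop}
Let $n$ be even, let $m=4k$ with $k$ a positive integer, and let $h=b\eta_0$ satisfy $8/m\le Lh\le2$. On $\mathbb{R}^2$ take
\[
f_i(y,z)=\frac{y^2}{2kh}+\frac L4z^2+(-1)^i\frac L2yz,\qquad \tx^0=(1,0).
\]
Then each $f_i$ is $L$-smooth, and for every $S\ge1$,
\[
\E\|\nabla f(\xo)\|^2\ge\frac{(Lh)^3m^2}{512\,b}\cdot\frac{\Delta}{Th}.
\]
\end{proposition}

\noindent\textbf{Failure of \eqref{eq:printed}.}
Take $L=\epsilon=1$, $m=8b$ and $b>2^{18}$. The condition in \eqref{eq:printed} reads $b<m/(2+2\sqrt5)$, and it holds. Choose any $\eta_0$ in the interval \eqref{eq:range}, so that $1/16\le Lh\le1/8$. On every run $\eta_{\min}\ge1/(2m)\ge\eta_0/2$. Proposition \ref{prop} therefore gives
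\[
\E\|\nabla f(\xo)\|^2\ \ge\ \frac{b}{2^{15}}\cdot\frac{\Delta}{Th}\ >\ \frac{8\Delta}{Th}\ \ge\ \frac{4\Delta}{Tb\eta_{\min}} .
\]
Thus \eqref{eq:printed} fails for every $S$. Since $\eta_{\min}\ge\eta_0/2$ always, it also fails with $\eta_{\min}$ inside the expectation. Letting $b$ grow shows that no constant depending only on $L$ and $\epsilon$ can replace $4$. The example refutes the stated bound; we do not claim that the iterates diverge.

\medskip\noindent\textbf{Sharpness of \eqref{eq:cond}.}
Take $\eta_0=1/(m\epsilon)$ and $S=1$, so that $Lh=\kappa b/m$. Suppose that $4$ divides $m$ and $8\le\kappa b\le2m$. By Proposition \ref{prop}, the bound \eqref{eq:rate} with a constant $K$ in place of $2$ forces $\kappa^3b^2\le512Km$. The term $\kappa b$ in \eqref{eq:cond} is the usual stability restriction: if $\kappa b>2m$, even exact gradient descent with this step diverges on $Lx^2/2$.

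\medskip\noindent\textbf{Sampling without replacement.}
If $\mathcal I_t$ is a uniform $b$-element subset of $[n]$, the variance of a mini-batch mean is multiplied by $(n-b)/(n-1)\le1$ \cite[Lemma A.1]{Lei17}. The results of Section 4 are then unchanged. For $n\ge2b$, Proposition \ref{prop} holds with $1024$ in place of $512$, and \eqref{eq:printed} fails for $b>2^{19}$.

\section{Conclusions}

The $O(1/T)$ rate of \textit{SVRG-SBB} follows from the descent inequality and the triangle inequality \eqref{eq:key}. This argument covers every choice of parameters admitted by the Lyapunov analysis of \cite{Ma19}, with constants at least as good. It leads to the mini-batch condition $\kappa b+\kappa^3b^2\le m$, which corrects the printed one and has the right order.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem}}
\begin{proof}
Put $q=L^2h^2/b$, so that $\theta(h)=Lh\,(1+qm(m-1))$, and let
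\[
d_t=\big(\E\|\x_t-\x_0\|^2\big)^{1/2},\qquad g_t=\big(\E\|\nabla f(\x_t)\|^2\big)^{1/2},\qquad G=\sum_{t<m}g_t^2 .
\]
Write the update as $\x_{t+1}=\x_t-h\nabla f(\x_t)-h\be_t$. Given the past, $\be_t$ is the centered average of $b$ independent copies of $\nabla f_i(\x_t)-\nabla f_i(\x_0)$, a vector of norm at most $L\|\x_t-\x_0\|$. So $\be_t$ has conditional mean zero, and $h^2\E\|\be_t\|^2\le qd_t^2$. By \eqref{eq:smooth},
\begin{equation}\label{eq:descent}
\E f(\x_t)-\E f(\x_{t+1})\ge hg_t^2-\frac L2\big(h^2g_t^2+qd_t^2\big).
\end{equation}
By the triangle inequality for the root mean square,
\[
d_{t+1}^2=\E\|\x_t-\x_0-h\nabla f(\x_t)\|^2+h^2\E\|\be_t\|^2\le(d_t+hg_t)^2+qd_t^2\le(1+q)(d_t+hg_t)^2,
\]
which is \eqref{eq:key}. For $t<m$ we have $1\ge\theta(h)\ge\sqrt q\,(1+qt^2)\ge2qt$, so $(1+q)^t\le e^{1/2}<2$. Iterating \eqref{eq:key} from $d_0=0$ and applying Cauchy--Schwarz gives
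\[
d_t^2\le(1+q)^t\Big(h\sum_{j<t}g_j\Big)^2\le2th^2G .
\]
Hence $\sum_{t<m}d_t^2\le m(m-1)h^2G$, and summing \eqref{eq:descent} over $t<m$ yields
\[
f(\x_0)-\E f(\x_m)\ge hG-\frac{Lh^2}{2}\big(1+qm(m-1)\big)G=h\Big(1-\frac{\theta(h)}2\Big)G. \qedhere
\]
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:general}}
\begin{proof}
Given the samples drawn before epoch $s$, both $\tx^s$ and $\eta_s$ are fixed, so Lemma \ref{lem} applies conditionally. Take expectations, bound the weight of each epoch below by $w$, and sum over $s$:
\[
\E\Big[w\sum_{s=1}^{S}\sum_{t=0}^{m-1}\|\nabla f(\x_t^s)\|^2\Big]\le f(\tx^0)-\E f(\tx^S).
\]
The only candidate for $\xo$ missing from this sum is the last iterate $\tx^S$. With $h=b\eta_{S-1}$, inequality \eqref{eq:smooth} for $\bv=-h\nabla f(\tx^S)$ gives
\[
w\|\nabla f(\tx^S)\|^2\le h\Big(1-\frac{Lh}2\Big)\|\nabla f(\tx^S)\|^2\le f(\tx^S)-f^* .
\]
Add the expectation of this inequality to the previous one and divide by $T$.
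\end{proof}

\subsection*{C. Proof of Theorem \ref{thm:sbb}}
\begin{proof}
By \eqref{eq:range}, $Lb\eta_s\le\kappa b/m$. So $\theta(b\eta_s)\le(\kappa b+\kappa^3b^2)/m\le1$, and Theorem \ref{thm:general} applies. The last claim follows from \eqref{eq:rate} and the lower bound in \eqref{eq:range}.
\end{proof}

\subsection*{D. Proof of Corollary \ref{cor}}
\begin{proof}
Fix $s$, and put $h=b\eta_s$ and $C=\sum_{j=0}^{m-2}\rho_s^j\ge m-1$, so that $c_{1,s}=h^2L^3C/b$. Since $\rho_s\ge1+h\beta_s$, Cauchy--Schwarz gives
\[
(m-1)^2\le C\sum_{j\ge0}\rho_s^{-j}\le C\Big(1+\frac1{h\beta_s}\Big).
\]
Therefore $C(2+1/(h\beta_s))\ge m(m-1)$, and
\[
0<\gamma_S\le\Gamma_{0,s}=h\Big[1-Lh-\frac{(Lh)^3}{b}\,C\Big(2+\frac1{h\beta_s}\Big)\Big]\le h\big(1-\theta(h)\big).
\]
Thus $\theta(b\eta_s)<1$ for every $s$, and $\gamma_S\le w$. Apply Theorem \ref{thm:general}.
\end{proof}

\subsection*{E. Proof of Theorem \ref{thm:pl}}
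\begin{proof}
Apply \eqref{eq:rate} conditionally on $\hx^{k-1}$, and use the PL inequality on each side:
\[
2\lambda\,\E[f(\hx^k)-f^*]\le\E\|\nabla f(\hx^k)\|^2\le2\lambda r\,\E[f(\hx^{k-1})-f^*]\le r\,\E\|\nabla f(\hx^{k-1})\|^2 .
\]
Both claims follow by induction.
\end{proof}

\subsection*{F. Proof of Proposition \ref{prop}}
\begin{proof}
Put $\alpha=Lh/2$, so that $1/k\le\alpha\le1$. The diagonal and off-diagonal parts of $\nabla^2f_i$ each have operator norm at most $L/2$, so $f_i$ is $L$-smooth. The average is $f(y,z)=y^2/(2kh)+Lz^2/4$, and $\Delta=1/(2kh)$.

Let $\xi_t$ be the mean of $(-1)^i$ over $i\in\mathcal I_t$. It is independent of the past, with $\E\xi_t=0$ and $\E\xi_t^2=1/b$. The first epoch reads
\[
y_{t+1}=\Big(1-\frac1k\Big)y_t-\alpha\xi_tz_t,\qquad z_{t+1}=(1-\alpha)z_t+\alpha\xi_t(1-y_t).
\]
For $k\le t<m$ we have $\E y_t=(1-1/k)^t\le1/2$. Hence $\E(1-y_t)^2\ge1/4$, and
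\[
\E z_{t+1}^2\ge(1-\alpha)^2\,\E z_t^2+\frac{\alpha^2}{4b}.
\]
For $2k\le t<4k$, apply this to the $k$ steps before $t$. Since $\alpha k\ge1$,
\[
\E z_t^2\ge\frac{\alpha^2}{4b}\cdot\frac{1-(1-\alpha)^{2k}}{1-(1-\alpha)^2}\ge\frac{\alpha^2}{4b}\cdot\frac{1-e^{-2}}{2\alpha}\ge\frac{\alpha}{16b}.
\]
Each of these $2k$ iterates is selected with probability $1/T$, and $\|\nabla f(y,z)\|^2\ge L^2z^2/4$. Therefore
\[
\E\|\nabla f(\xo)\|^2\ge\frac{2k}{T}\cdot\frac{L^2}{4}\cdot\frac{\alpha}{16b}=\frac{(Lh)^3m^2}{512\,b}\cdot\frac{\Delta}{Th}. \qedhere
\]
\end{proof}

\end{document}
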